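# Optimal convergence rates of simulated annealing and of all memoryless local searches, with or without noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We minimize a function on a finite graph from bounded noisy evaluations, knowing that its wells have depth at most $m$. We determine all functions $\alpha$ for which a local search can guarantee that its current point fails to be $\epsilon$-optimal with probability at most $t^{-\alpha(\epsilon)+o(1)}$. For rules that see only cost differences, the answer is $\alpha(\epsilon)\le\epsilon/m$, so simulated annealing is optimal. For arbitrary memoryless searches, with any dependence on time, the answer is the set of dual-feasible functions of bin packing with capacity $m$. The optimal number of evaluations for confidence $1-\delta$ is then $\delta^{-(\lceil m/\epsilon\rceil-1)+o(1)}$, and a new algorithm attains it. One bit of memory lowers this to at most $\delta^{-1+o(1)}$, and more memory does not improve the exponent.

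## 1 Introduction

Consider the stochastic global optimization problem
$$\text{minimize } J(x)=\mathbb E_\omega\, U(x,\omega)\quad\text{over } x\in E,$$
where $E$ is a finite set with a neighbourhood structure and only independent samples of the bounded cost $U$ are available. Write $J^\star=\min J$ and $\chi_\epsilon=\{x:J(x)\le J^\star+\epsilon\}$. For a search whose current point is $X_t$, set
$$e_t(\epsilon)=\mathbb P(X_t\notin\chi_\epsilon).$$

Simulated annealing is attractive because it keeps only the current point and the time between two iterations. Its guarantees, however, are exponential in $m^\star/\epsilon$, where $m^\star$ is the largest depth of a well of $J$. This could be a defect of the analysis, of the treatment of the noise, or of the Metropolis rule. We show that it is the price of having no memory, and we compute that price exactly.

### 1.1 Previous works: exact evaluations

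Hajek [14] and Holley and Stroock [16] showed that the inverse temperature can grow like $(\log t)/m^\star$, and essentially no faster. The Gibbs measure then gives an error of order $t^{-\epsilon/m^\star}$.

Catoni [4] found the optimal exponent over decreasing temperature schedules when the horizon is known. Trouvé [21] extended it to transition probabilities of order $e^{-\beta_tV(x,y)}$ with a fixed $V$. These are the closest earlier optimality results. They optimize the schedule of a given algorithm.

Many other algorithms have been proposed. They include threshold accepting [8], which is optimal in a control-theoretic sense on a known landscape [11], and the great deluge algorithm [7]. Distortions of the cost [2, 5, 6] lower the barriers when a level parameter is well placed relative to $J^\star$. Kontoyiannis and Meyn [17] recently compared annealing with restarted diffusions. We know of no lower bound covering all acceptance rules and all dependences on time.

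### 1.2 Previous works: noisy evaluations

Convergence with noisy evaluations was proved in [12, 13], and Fink [10] proposed letting the noise play the role of the temperature. Bouttier and Gavra obtained a rate by inserting mini-batch means into the Metropolis rule.

**Theorem 1** ([3, Corollary 1]). *For small $\gamma>0$, noisy simulated annealing can be tuned so that $e_t(\epsilon)\le\delta$ for all $t\ge T^\star$, where the expected number of evaluations up to $T^\star$ is*
$$O\big(\delta^{-(3+2\gamma)(m^\star+\epsilon)/\epsilon}\big).$$

They attribute the exponential dependence on $1/\epsilon$ to the generality of the problem, but give no lower bound. That remark is our starting point, and we keep their continuous-time framework and their notion of cost. Shah [20] later removed the growing batches by storing a running average at every point, which gives up the small memory.

### 1.3 Main contributions

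Throughout, $m>0$ is a known upper bound on $m^\star$.

**All attainable rates without memory.** A memoryless search can guarantee $e_t(\epsilon)\le t^{-\alpha(\epsilon)+o(1)}$ for all $\epsilon$ if and only if
$$\alpha(\epsilon_1)+\dots+\alpha(\epsilon_k)\le1\quad\text{whenever}\quad \epsilon_1+\dots+\epsilon_k<m. \tag{P}$$
Up to the convention at the boundary, such functions are called dual-feasible in bin packing [9]. The Gibbs exponent $\epsilon/m$ is the linear one. The lower bound assumes no reversibility, no temperature and no regularity in time.

**Optimality of simulated annealing.** No rule based on cost differences beats the exponent $\epsilon/m$, even with reheating and a known horizon. No memoryless search matches it at all small accuracies and beats it at some $\epsilon<m$.

**Computational cost.** For $\epsilon<m$, the optimal number of evaluations is $\delta^{-\kappa+o(1)}$, with $\kappa$ as follows.

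| Algorithms | $\kappa$ | $\epsilon=m/2$ | $\epsilon=m/10$ |
|---|---|---|---|
| Upper bound of [3], as $\gamma\to0$ | $3(m/\epsilon+1)$ | 9 | 33 |
| Difference rules (optimal) | $m/\epsilon$ | 2 | 10 |
| Memoryless searches (optimal) | $\lceil m/\epsilon\rceil-1$ | 1 | 9 |
| One bit, or unlimited memory (optimal) | $1$ | 1 | 1 |

The lower bounds in the second and third rows hold with exact evaluations, and all the upper bounds hold with noisy ones. Noise therefore does not change those two exponents.

### 1.4 Outline

Section 2 presents the algorithm and the main theorem. Section 3 proves the lower bounds for general searches, and Section 4 treats difference rules. Section 5 analyses the algorithm and derives the computational costs. Section 6 discusses the scope of the results.

## 2 Window annealing: statement and optimality result

### 2.1 The window annealing algorithm

Let $U$ take values in $[0,M]$, let $q_0$ be the proposal law, and let $\alpha\ge0$ satisfy (P).

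The algorithm runs a Metropolis chain for a distorted cost inside a window of values of height about $m$. A floor then rises through the window and freezes the chain as soon as it is below the floor. After that the window is lowered. Confining a search below a moving level is the idea of the great deluge [7]. The rising floor is what undoes unsuccessful excursions.

Nothing moves before time 2. *Epoch* $n\ge1$ is the interval $[2^n,2^{n+1})$. In it we set
$$\eta=\frac mn,\qquad \rho=\frac{\eta}{12n^2},\qquad \rho_j=(4n-2j+1)\rho\quad(0\le j\le 2n).$$
For integers $d\le0$ put $\Phi(d)=0$. For $1\le d\le n$ put
$$\Phi(d)=\log^+\!\Big(\frac{2^n}{n^6}\Big)\,\sup\Big\{\sum_i\alpha(\epsilon_i):\sum_i\epsilon_i<d\eta\Big\}+\frac dn\log n, \tag{1}$$
where the supremum is over finite families of positive numbers.

The epoch consists of one *sweep*. A sweep has one *round* for each multiple $\theta$ of $\eta/n$ in $(-\eta,M]$, taken in decreasing order. A round has *phases* $j=0,\dots,2n$. All phases of the epoch have the same length $L$.

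> **Algorithm 1: one iteration from $x$, in phase $j$ of round $\theta$.**
> 1. Draw $y\sim q_0(x,\cdot)$. Compute means $\hat J(x)$ and $\hat J(y)$ of $n^8$ fresh evaluations each.
> 2. Reject if either mean is at distance less than $\rho_j$ from the grid $\theta+\eta\mathbb Z$.
> 3. Set $\hat h=\lfloor(\hat J-\theta)/\eta\rfloor$. Reject unless $j\le\hat h(x)\le n$ and $\hat h(y)\le n$.
> 4. Move to $y$ with probability $\exp\big(-[\Phi(\hat h(y))-\Phi(\hat h(x))]_+\big)$.

### 2.2 Setting and notation

A *problem* consists of:

- a finite set $E$ and an irreducible transition matrix $q_0$, reversible for a probability $\mu_0$, where distinct points $x,y$ are neighbours if $q_0(x,y)>0$;
- a bound $M$ and, at each point $x$, an unknown law on $[0,M]$ with mean $J(x)$.

All evaluations are independent. Let $H_{x,y}$ be the minimum, over paths from $x$ to $y$, of the maximum of $J$ on the path. For a global minimizer $x^\star$, set
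$$m^\star=\max_y\,\{H_{x^\star,y}-J(y)\}.$$
We write $\mathcal P_m$ for the set of problems with $m^\star\le m$.

A *local search* starts from $X_0\sim\mu_0$ and iterates at the times of a Poisson process of rate 1. At each iteration it makes finitely many evaluations, chosen adaptively, within graph distance $r$ of its current point. It then stays or moves to a neighbour. The radius $r\ge1$ is arbitrary but fixed. The search may be randomized and may know $E,q_0,M$ and $m$.

We consider five nested classes.

- $\mathcal A_\infty$ contains all local searches, with unlimited memory.
- $\mathcal A_1$ contains those that keep only the time, the current point and one bit. The bit may be rewritten at any time.
- $\mathcal A_0$ contains the *memoryless* searches, which keep only the time and the current point.
- $\mathcal A_{\rm acc}$ contains the *acceptance rules*. They draw $y\sim q_0(x,\cdot)$ and decide from the time and from evaluations at $x$ and $y$, without using the names of these points.
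- $\mathcal A_{\rm diff}$ contains the *difference rules*. These are acceptance rules that see only differences $U(y,\tilde\omega_i)-U(x,\omega_i)$.

The Metropolis and Glauber rules, threshold accepting, and the algorithms of [3, 10] are difference rules. Distorted Metropolis rules and Algorithm 1 are acceptance rules.

**Definition.** A search *attains* $\alpha:(0,\infty)\to[0,\infty)$ if, for every problem in $\mathcal P_m$ and every $\epsilon>0$,
$$e_t(\epsilon)\to0\quad\text{and}\quad e_t(\epsilon)\le t^{-\alpha(\epsilon)+o(1)}\qquad(t\to\infty).$$

Constants $c,C>0$ may depend on the problem, on $m$ and on $\epsilon$, and may change from line to line.

### 2.3 Main result

**Theorem 2.** *Let $\alpha:(0,\infty)\to[0,\infty)$.*

1. *It is attained in $\mathcal A_{\rm diff}$ if and only if $\alpha(\epsilon)\le\epsilon/m$ for all $\epsilon$.*
2. *It is attained in $\mathcal A_0$ if and only if it satisfies (P). It is then attained in $\mathcal A_{\rm acc}$, by Algorithm 1.*
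3. *It is attained in $\mathcal A_\infty$ if and only if $\alpha(\epsilon)\le1$ for all $\epsilon<m$. It is then attained in $\mathcal A_1$.*

*In each case $O(\log^8t)$ evaluations per iteration suffice.*

**Sketch of the proof.** A memoryless search at the bottom of a well cannot tell whether it is resting at the optimum or passing through on its way up. Each further climb of height $\epsilon_i$ must therefore have probability at most $t^{-\alpha(\epsilon_i)}$. These probabilities multiply, and escaping in time $t$ requires their product to be at least $1/t$. This gives (P).

Conversely, (P) says that $\alpha$ lies below a superadditive potential whose total height across a window is at most 1. Every barrier inside the window can then be crossed, in both directions, in the time available.

## 3 Proof, part 1: lower bounds for general searches

Fix $k\ge1$ and $\epsilon_0,\dots,\epsilon_k>0$ with $\epsilon_1+\dots+\epsilon_k<m$. Choose levels $0<v_0<\dots<v_{k+1}<M$ such that
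$$v_{i+1}-v_i>\epsilon_i\quad(0\le i\le k),\qquad v_{k+1}-v_1\le m .$$
On a path graph we always take $q_0(x,x\pm1)=1/2$, with holding at the two ends.

### 3.1 Searches without memory

**Proposition 3.** *Consider either*

- *(a) a memoryless search of radius $r$ on the path $\{0,\dots,(k+1)(r+2)\}$, or*
- *(b) an acceptance rule on any graph of diameter at least $k+1$.*

*There are costs $J_0,\dots,J_k$ with $m^\star\le m$, evaluated exactly, with the following property. Let $\bar e_i(T)=\sup_{t\ge T}e_t(\epsilon_i)$ under $J_i$, and let*
$$u(T)=\sum_{i=1}^k\bar e_i(T)+T\prod_{i=1}^k\bar e_i(T).$$
*If $u(T)\to0$, then $\bar e_0(T)=T^{-o(1)}$. If $u(T)=O(T^{-c})$ for some $c>0$, then $\bar e_0(T)$ does not tend to $0$. In case (b), the costs $J_1,\dots,J_k$ have $m^\star=0$.*

**Proof.** Write $\mathbb P_i$ for the law of the search under $J_i$. It is a Markov jump process with total jump rate at most 1.

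The costs $J_1,\dots,J_k$ will take values in $[v_1,v_{k+1}]$. So will $J_0$, except at one point where it equals $v_0$. Hence all of them have $m^\star\le m$. We will find a point $o$ with $J_0(o)=v_1$ such that, if $u\to0$, then for large $T$
$$\mathbb P_0(X_{2T}\ne o\mid X_T=o)\le C\,u(T). \tag{2}$$
With probability $e^{-T}$ there is no iteration before $T$. For $T$ large and fixed, (2) therefore gives
$$\bar e_0(2^nT)\ge\mathbb P_0(X_{2^nT}=o)\ge\mu_0(o)\,e^{-T}\prod_{j<n}\big(1-Cu(2^jT)\big).$$
Both conclusions follow, since $\bar e_0$ is nonincreasing.

It remains to prove (2). We abbreviate $\bar e_i=\bar e_i(T)$ and take $T$ so large that $\bar e_1,\dots,\bar e_k\le1/2$.

*Case (a).* Let $x_j=j(r+2)$ and $o=x_1$. For $1\le i\le k$ define
$$J_i(x)=\begin{cases}v_{i+1}&\text{if } x<x_i,\\ v_j&\text{if } x=x_j,\ i\le j\le k,\\ v_{j+1}&\text{if } x_{j-1}<x<x_j,\ i<j\le k,\\ v_{k+1}&\text{if } x>x_k.\end{cases}$$
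Let $J_0=J_1$, except that $J_0(x_{k+1})=v_0$.

For $1\le j\le k$, the only $\epsilon_j$-optimal point of $J_j$ is $x_j$. Moreover $J_j=J_1$ to the right of $x_{j-1}$. The jump rates from every $x\ge x_j$ are thus the same under $J_j$ and $J_1$.

Let $w_j(s,t)$ be the rate of the jump $x_j\to x_j+1$ at time $s$, multiplied by the probability of then remaining strictly to the right of $x_j$ until $t$. This function is the same under $J_j$ and $J_1$. Decomposing according to the last exit from $x_j$ gives, under either cost and for any law of $X_T$,
$$\mathbb P(X_t>x_j)\ge\int_T^t\mathbb P(X_s=x_j)\,w_j(s,t)\,ds, \tag{3}$$
with equality if $X_T\le x_j$ almost surely.

Under $\mathbb P_j$, the left side is at most $\bar e_j$ and $\mathbb P_j(X_s=x_j)\ge1/2$. Hence
$$\int_T^tw_j(s,t)\,ds\le2\bar e_j\qquad(t\ge T).$$
Now apply the equality case of (3) to $\mathbb Q=\mathbb P_1(\cdot\mid X_T=x_1)$:
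$$\sup_{t\ge T}\mathbb Q(X_t>x_j)\le2\bar e_j\,\sup_{s\ge T}\mathbb Q(X_s=x_j).$$
Since $x_j>x_{j-1}$, induction gives $\mathbb Q(X_t>x_k)\le2^k\prod_{j=1}^k\bar e_j$ for all $t\ge T$.

Reaching $x_k+2$ requires a jump from $x_k+1$. Under $\mathbb Q$, this happens during $[T,2T]$ with probability at most $2^kT\prod_j\bar e_j$. Until it happens the search cannot evaluate $x_{k+1}$, so it behaves identically under $J_0$ and $J_1$. Finally,
$$\mathbb Q(X_{2T}\ne x_1)\le\bar e_1/\mathbb P_1(X_T=x_1)\le2\bar e_1.$$
This proves (2).

*Case (b).* Choose $o$ and $z$ at distance $k+1$, and write $|x|$ for the distance from $x$ to $o$. For $1\le i\le k$, let $J_i$ equal $v_i$ at $o$ and $v_{i+1}$ elsewhere, so that $m^\star=0$. Let
$$J_0(z)=v_0,\qquad J_0(x)=v_{1+\min(|x|,k)}\quad(x\ne z).$$

Let $q$ be the least value of $q_0$ on pairs of neighbours. Let $a_j(t)$ be the probability of accepting a move from cost $v_j$ to cost $v_{j+1}$, and let $b_j(t)$ be that of the reverse move.

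Under $J_j$, the function $e(s)=\mathbb P_j(X_s\ne o)$ satisfies $e'\ge qa_j(1-e)-b_je$ almost everywhere. Thus $a_j\le\frac2q(e'+b_je)$ on $[T,\infty)$. Fix $t\ge T$ and put $G(s)=\exp(-q\int_s^tb_j)$, so that $G'=qb_jG\ge0$. Integration by parts gives $\int_T^te'G\le\bar e_j$. Also $\int_T^tb_jeG\le\bar e_j/q$. Therefore
$$\int_T^ta_jG\le\gamma_j:=4\bar e_j/q^2. \tag{4}$$

Under $J_0$, start from $o$ at time $T$ and kill the process when $|X|=k+1$. Let $p_j(t)$ be the probability that it is alive with $|X_t|\ge j$, and let $S_j=\sup_{t\ge T}p_j(t)$. Then $S_0=1$ and $S_{k+1}=0$.

Every point at distance $j$ has a neighbour at distance $j-1$. So, for $1\le j\le k$,
$$p_j'\le a_jp_{j-1}-qb_j(p_j-p_{j+1}),\qquad p_j(T)=0.$$
Multiplying by $G$, integrating and using (4), we get $S_j\le\gamma_jS_{j-1}+S_{j+1}$.

For large $T$, all $\gamma_j$ are at most $1/4$. If $S_{j+1}\le S_j/2$, the last inequality gives $S_j\le2\gamma_jS_{j-1}\le S_{j-1}/2$. By downward induction from $j=k$, this holds for every $j$. The killing rate is at most $p_k$, so
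$$\mathbb P_0(X_{2T}\ne o\mid X_T=o)\le S_1+TS_k\le2\gamma_1+T\prod_{j=1}^k2\gamma_j .$$
This proves (2). ∎

**Necessity in Theorem 2(2).** Suppose that $\sum\epsilon_i<m$ and $\sum\alpha(\epsilon_i)>1$. Discard the terms with $\alpha(\epsilon_i)=0$. A memoryless search attaining $\alpha$ then has $u(T)=O(T^{-c})$. By Proposition 3(a), its error on $J_0$ does not tend to $0$, a contradiction.

### 3.2 Searches with unlimited memory

This is the only lower bound that uses the noise. The argument is a change of measure in the manner of [18].

**Proposition 4.** *Take $k=1$ and the costs $J_0,J_1$ of case (a), with evaluations taking values in $\{0,M\}$. If a local search has $\int_0^\infty e_t(\epsilon_1)\,dt<\infty$ under $J_1$, then $\liminf e_t(\epsilon_0)>0$ under $J_0$.*

**Proof.** Under $J_1$, the integral is the expected number of iterations made from points other than $x_1$. Almost surely, then, the search eventually stays at $x_1$, from where it cannot evaluate $x_2$. For some integer $N$, the event
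$$A=\{X_t=x_1\text{ for all }t\ge N,\text{ and }x_2\text{ is evaluated at most }N\text{ times}\}$$
therefore has positive probability.

This event is determined by the first $N$ evaluations at $x_2$ and by other randomness whose law is the same under both costs. Since $0<v_0,v_2<M$, the two laws of these $N$ evaluations are equivalent. Hence $\mathbb P_0(A)>0$. The point $x_1$ is not $\epsilon_0$-optimal for $J_0$. ∎

This proves necessity in Theorem 2(3).

## 4 Proof, part 2: difference rules

### 4.1 Lower bound

**Proposition 5.** *Let $K,l\ge1$ be integers with $lm/K>\epsilon$. There are a problem in $\mathcal P_m$ with exact evaluations and a constant $c>0$ such that, for every difference rule and every $t\ge0$,*
$$e_t(\epsilon)\ge c\,(1+t)^{-l/K}.$$

The constant does not depend on the rule, so the rule may be designed for the horizon $t$. Taking $l=\lfloor K\epsilon/m\rfloor+1$ and letting $K\to\infty$ proves necessity in Theorem 2(1).

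**Proof.** Put $p=K+l$ and $z=p+K$. On the path $\{0,\dots,z\}$ let
$$J(x)=\frac mK\,(p-|x-p|).$$
Then $m^\star=m$, and no point of $[p,z]$ is $\epsilon$-optimal.

At time $s$ the rule accepts an uphill proposal with some probability $a(s)$ and a downhill one with some probability $b(s)$. We can generate $X$ from four independent Poisson processes of marks. Up-left and up-right marks have intensity $a/2$ each. Down-left and down-right marks have intensity $b/2$ each. A mark is executed when the step in its direction exists and has the indicated slope.

Going backwards from $t$, cut $[0,t]$ into blocks $I_1,\dots,I_B$ with $\int_{I_i}(a+b)=1$, and an initial remainder of mass less than 1. Then $B\le2t$. Set
$$y_i=\int_{I_i}a,\qquad\sigma_j=\sum_{i\le j}y_i^K,\qquad c_0=16^{-K}/256 .$$

*Step 1. If $\sigma_j\le c_0$ and $X=z$ at the start of $I_j$, then with probability at least $1/2$ the process stays in $(p,z]$ until time $t$.*

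Suppose it reaches $p$. From its last departure from $z$ to its first visit to $p$, the up-left marks outnumber the down-right marks by $K$. This time interval meets a run of $w\ge1$ consecutive blocks. Let $N^+$ count the up-left marks in the run, and let $N^-$ count the down-right marks in its inner blocks. Then $N^+-N^-\ge K$.

Fix a run and let $y\le1/16$ be the largest $y_i$ in it. We may assume $y>0$. The variables $N^+$ and $N^-$ are independent and Poisson, with means at most $wy/2$ and at least $15(w-2)/32$ respectively. Markov's inequality applied to $\zeta^{N^+-N^-}$, with $\zeta=1/(8y)\ge2$, gives
$$\mathbb P(N^+-N^-\ge K)\le(8y)^K\exp\Big(\frac w{16}-\frac{15(w-2)}{64}\Big)\le2(8y)^Ke^{-w/8}.$$
Each block belongs to at most $w$ runs of length $w$, and $\sum_wwe^{-w/8}\le64$. The sum over all runs is thus at most $128\cdot8^K\sigma_j\le1/2$.

*Step 2. Conclusion.* Suppose first that $\sigma_B\le c_0$. With probability at least $\mu_0(z)e^{-1}$, the process starts at $z$ and the remainder contains no mark. Step 1 gives $e_t(\epsilon)\ge\mu_0(z)e^{-1}/2$.

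Otherwise let $j$ be the least index with $\sigma_j>c_0$. For $i\le j$, let $A_i$ be the event that

- $I_i$ contains exactly $p$ marks, all up-right, and
- if $i\ge2$, the following block $I_{i-1}$ contains exactly $K$ marks, all down-right.

Since $y_{i-1}\le1/16$ when $i\ge2$, we have $\mathbb P(A_i)\ge c_1y_i^p$ with $c_1=c_1(K,l)>0$. Whatever happened earlier, $A_1$ implies $X_t\ge p$. For $i\ge2$, $A_i$ implies $X=z$ at the end of $I_{i-1}$.

Events $A_i$ whose indices have the same parity are independent. Choose the parity that carries at least half of $\sum_{i\le j}y_i^p$. Condition on the earliest of these events to occur, and apply Step 1 to the later blocks, if there are any. This gives
$$e_t(\epsilon)\ge\frac12\Big(1-\exp\Big(-\frac{c_1}2\sum_{i\le j}y_i^p\Big)\Big).$$
By the power mean inequality,
$$\sum_{i\le j}y_i^p\ge j^{-l/K}\sigma_j^{p/K}\ge(2t)^{-l/K}c_0^{p/K}.\qquad∎$$

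### 4.2 Upper bound

The algorithm of [3] attains $\epsilon/m$ after a change of tuning, by standard arguments. In epoch $n$ use batches of size $n^2$ and the inverse temperature $\beta_n=m^{-1}\log^+(2^n/n^2)$. The jump rates are
$$\tilde q_n(x,y)=q_0(x,y)\,\mathbb E\,e^{-\beta_n[\hat J(y)-\hat J(x)]_+}.$$

Let $Z$ be the error of the estimated difference. As in [3, Section 4], the ratio of $\tilde q_n$ to the exact Metropolis rate lies between $\mathbb Ee^{-\beta_n|Z|}$ and $\mathbb Ee^{\beta_n|Z|}$. Hoeffding's lemma gives
$$\mathbb Ee^{\beta_n|Z|}\le2e^{\beta_n^2M^2/(4n^2)}\le C,$$
and Jensen's inequality then gives $\mathbb Ee^{-\beta_n|Z|}\ge1/C$.

By the Markov chain tree theorem [1], the invariant weight of $x$ is proportional to the sum, over spanning trees directed towards $x$, of the products of their rates. The invariant law $\pi_n$ of $\tilde q_n$ is thus within a constant factor of the Gibbs law proportional to $\mu_0e^{-\beta_nJ}$. The two chains then have comparable variances and comparable Dirichlet forms.

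The Metropolis chain has spectral gap at least $ce^{-\beta m^\star}$ [16, Theorem 2.1]. Hence, for large $n$, the chain $\tilde q_n$ satisfies a Poincaré inequality with constant at least $cn^22^{-n}$. Such an inequality implies exponential decay of the variance without reversibility. At the end of epoch $n$, the total variation distance to $\pi_n$ is therefore at most
$$(\min\pi_n)^{-1/2}e^{-cn^2}\le e^{Cn-cn^2}.$$

Finally, $\pi_n\le C\pi_{n+1}$, and $\pi_{n+1}$ is invariant during epoch $n+1$. Throughout that epoch,
$$e_t(\epsilon)\le Ce^{-\beta_{n+1}\epsilon}+e^{Cn-cn^2}\le C\big(t^{-1}\log^2t\big)^{\epsilon/m}.$$
This completes the proof of Theorem 2(1).

## 5 Proof, last part: analysis of window annealing

We call a quantity *negligible* if it is at most $Ce^{-cn^2}$. We take $n$ large. In particular $n>|E|$, and distinct values of $J$ differ by at least $(|E|+2)\eta$.

In round $\theta$, write
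$$h(x)=\lfloor(J(x)-\theta)/\eta\rfloor,\qquad W=\{x:h(x)\le n\}.$$
Then
$$J(y)>J(x)\ \Longrightarrow\ h(y)\ge h(x)+|E|+2. \tag{5}$$

Concatenating families in (1) shows that
$$\Phi(d+d')\ge\Phi(d)+\Phi(d')\qquad(d,d'\ge0,\ d+d'\le n). \tag{6}$$
By (P), we have $1\le e^\Phi\le2^n/n^5$. An epoch has $O(n^3)$ phases, so
$$L\,e^{-\max\Phi}\ge cn^2. \tag{7}$$

### 5.1 Reduction to a reversible chain

Call a mean *accurate* if $|\hat J-J|<\rho$. By Hoeffding's inequality, a mean is inaccurate with probability at most $2e^{-2n^8\rho^2/M^2}$, which is negligible.

We study the modified process that also rejects whenever a mean is inaccurate. Started from the same point at the beginning of epoch $n-1$, it coincides with the true process during epochs $n-1$ and $n$, outside an event of negligible probability.

Let $g_j(x)$ be the probability that a mean at $x$ is accurate and passes step 2 of Algorithm 1. Such a mean has $\hat h(x)=h(x)$, because $\rho_j\ge\rho$. In phase $j$, the modified process therefore moves only within $W$, with rates $\mathbf 1_{\{h(x)\ge j\}}R_j(x,y)$, where
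$$R_j(x,y)=q_0(x,y)\,g_j(x)\,g_j(y)\,e^{-[\Phi(h(y))-\Phi(h(x))]_+}.$$
All the $R_j$ of a round are reversible for the same measure $\pi(x)=\mu_0(x)e^{-\Phi(h(x))}$ on $W$.

Let $D(x)$ be the distance from $J(x)$ to $\theta+\eta\mathbb Z$. In phase $j$, call $x$

- *open* if $D(x)\ge\rho_j+\rho$, in which case $g_j(x)\ge1/2$;
- *closed* if $D(x)\le\rho_j-\rho$, in which case $g_j(x)=0$.

Since $\rho_{j+1}+\rho=\rho_j-\rho$, a point that is not closed in some phase is open in all later phases of the round. Call a phase *clean* if every point is open or closed. Each point spoils at most one phase, so any $|E|+1$ phases of a round include a clean one.

**Lemma 6.** *Suppose that phase $j$ is clean, and that at its start the current point is joined to $\{h<j\}$ by a path of open points of $W$. Outside an event of negligible probability, the process is in $\{h<j\}$ by the end of the phase, and does not move again in the round.*

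**Proof.** Let $V$ be the connected component of open points of $W$ that contains the current point. Until it hits $\{h<j\}$, the process is the reversible chain $R_j$ on $V$. We have $\pi(V)\le1$, and each edge of $V$ has conductance
$$\pi(x)R_j(x,y)\ge\tfrac14\,\mu_0(x)q_0(x,y)\,e^{-\max\Phi}.$$

The mean commute time between two points is $\pi(V)$ times their effective resistance [1], which is at most the resistance of any path joining them. From any point of $V$, the mean hitting time of $\{h<j\}$ is thus at most $\tau=Ce^{\max\Phi}$.

By Markov's inequality and the Markov property, the probability of no hit within time $L$ is at most $2^{-\lfloor L/(2\tau)\rfloor}$. This is negligible by (7). Points with $h<j$ cannot be left in phase $j$ or later in the round. ∎

### 5.2 One round and one sweep

**Lemma 7** (a round does not end higher). *Let a round start at $x$. If $h(x)\notin[0,n]$, the process does not move. Otherwise let $j^\star=h(x)+|E|+1$. Outside an event of negligible probability, from the end of phase $j^\star$ to the end of the round the process rests at a point $x'$ with $J(x')\le J(x)$.*

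**Proof.** The first claim is immediate. For the second, note that $j^\star\le2n$, and choose a clean phase $j$ with $h(x)<j\le j^\star$. If the process has not moved before phase $j$, it stays at $x$.

If it has moved, every point visited so far is an endpoint of an accepted move. Each such point lies in $W$ and was not closed in some earlier phase, so it is open in phase $j$. The reversed trajectory is then a path of open points of $W$ leading to $x\in\{h<j\}$.

By Lemma 6, the process comes to rest at a point $x'$ with $h(x')<j^\star$. By (5), $J(x')\le J(x)$. ∎

**Lemma 8** (a sweep finds the optimum). *From any starting point, a sweep ends at a global minimizer outside an event of negligible probability.*

**Proof.** Let $v>J^\star$ be a value of $J$. There are $n$ rounds with $\theta\in(v-\eta,v]$, and their grids are at mutual distance at least $\eta/n$. Each value of $J$ is at distance less than $\eta/(2n)$ from at most one of these grids. We have $n>|E|$ and $\rho_0+\rho\le\eta/(2n)$. So in one of these rounds, say $\theta_v$, all points are open from phase 0.

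Suppose that round $\theta_v$ starts at a point $x$ with $J(x)=v$. Then $h(x)=0$, and $h(x^\star)<0$ by (5). Since $m^\star\le m$, some path from $x$ to $x^\star$ satisfies
$$J\le v+m<\theta_v+(n+1)\eta,$$
so it lies in $W$. By Lemma 6 with $j=0$, the round ends at a cost smaller than $v$.

Discard the negligible exceptional events of the $O(n^2)$ rounds. By Lemma 7, the costs at the ends of successive rounds do not increase. The rounds $\theta_v$ occur in decreasing order of $v$. By induction from the largest value, the cost after round $\theta_v$ is smaller than $v$, for every value $v>J^\star$. ∎

**Lemma 9** (excursions are rare). *Let a round start at a global minimizer $x$. At every time $t$ of the round, up to a negligible term,*
$$\mathbb P(X_t\notin\chi_\epsilon)\le C\,n^{-\epsilon/m}\,(n^62^{-n})^{\alpha(\epsilon)}.$$
*If $\epsilon\ge m$, the probability is zero.*

**Proof.** We may assume $0\le h(x)\le n$. Since $E$ is finite and $n$ is large, every $y\notin\chi_\epsilon$ satisfies
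$$(h(y)-h(x))\,\eta>J(y)-J^\star-\eta>\epsilon. \tag{8}$$
If $\epsilon\ge m$, this gives $h(y)>n$, so $y$ is never visited.

Let $\epsilon<m$. Lemma 7 covers the times after phase $j^\star$. Up to the end of that phase, (5) shows that only global minimizers can lie below the floor.

Put $f_t(y)=\mathbb P(X_t=y)/\pi(y)$ on $W$. At global minimizers,
$$f_t\le F:=e^{\Phi(h(x))}/\min\mu_0.$$
At any other point $y\in W$, the function $f_t(y)$ starts from $0$. By reversibility it satisfies
$$\partial_tf_t(y)\le\sum_{z\in W}R_j(y,z)\,\big(f_t(z)-f_t(y)\big).$$
The right side is nonpositive when $y$ maximizes $f_t$. Hence $f_t\le F$ on all of $W$. By (6),
$$\mathbb P(X_t=y)\le Ce^{-\Phi(h(y))+\Phi(h(x))}\le Ce^{-\Phi(h(y)-h(x))}.$$
For $y\in W\setminus\chi_\epsilon$, (1) and (8) give
$$\Phi(h(y)-h(x))\ge\alpha(\epsilon)\log(2^n/n^6)+(\epsilon/m)\log n.$$
Summing over $y$ completes the proof. ∎

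### 5.3 End of the proof of Theorem 2

**Without memory.** Let $t$ belong to epoch $n$. Apply Lemma 8 to epoch $n-1$, and Lemma 7 to the earlier rounds of epoch $n$. Outside a negligible event, the round containing $t$ starts at a global minimizer. Lemma 9 gives, for large $t$,
$$e_t(\epsilon)\le C(\log t)^{-\epsilon/m}\Big(\frac{\log^6t}{t}\Big)^{\alpha(\epsilon)}. \tag{9}$$
For $\epsilon\ge m$ it gives $e_t(\epsilon)\le Ce^{-c\log^2t}$. This proves Theorem 2(2).

**With one bit.** Take $\Phi\equiv0$ and $L=n^2$. Then (7) still holds, and so do Lemmas 6–8 and the last statement of Lemma 9. A sweep now lasts a time $\Lambda=O(n^5)$.

Cut epoch $n$ into $\lfloor2^n/\Lambda\rfloor$ slots of length $\Lambda$ and an idle remainder. At the start of each slot, set the bit to 1 with probability $\min(1,n^72^{-n})$, and to 0 otherwise. Perform a sweep if the bit is 1, and stay still if it is 0.

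The probability that epoch $n-1$ contains no sweep is negligible. So is the probability that an exceptional event of Lemma 7 or 8 occurs in any sweep of epochs $n-1$ and $n$. Outside these events, the process is at a global minimizer whenever it is idle or starts a round in epoch $n$. Therefore
$$\mathbb P\big(J(X_t)>J^\star\big)\le C\,\frac{\log^7t}t, \tag{10}$$
and $e_t(\epsilon)\le Ce^{-c\log^2t}$ for $\epsilon\ge m$. This proves Theorem 2(3). ∎

Taking $m=M$ shows that (10) requires no information about $m^\star$.

### 5.4 Computational complexity

Following [3], let
$$T(\epsilon,\delta)=\inf\{T:e_t(\epsilon)\le\delta\text{ for all }t\ge T\}.$$
Let $N(\epsilon,\delta)$ be the expected number of evaluations up to that time, each iteration being charged at least one. For a class $\mathcal A$, define
$$\kappa(\mathcal A,\epsilon)=\inf_{\text{search in }\mathcal A}\ \sup_{\text{problem in }\mathcal P_m}\ \limsup_{\delta\to0}\frac{\log^+N(\epsilon,\delta)}{\log(1/\delta)}.$$
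The search may be tuned to $\epsilon$, and need not converge at other accuracies.

**Corollary 10.** *Let $k=k(\epsilon)=\lceil m/\epsilon\rceil-1$. Then*
$$\kappa(\mathcal A_{\rm diff},\epsilon)=\frac m\epsilon,\qquad\kappa(\mathcal A_{\rm acc},\epsilon)=\kappa(\mathcal A_0,\epsilon)=k,\qquad\kappa(\mathcal A_1,\epsilon)=\kappa(\mathcal A_\infty,\epsilon)=\min(k,1).$$
*If $k\ge1$, window annealing has $N(\epsilon,\delta)=O(\delta^{-k}\log^{14}(1/\delta))$, and no memoryless search has $N(\epsilon,\delta)=o(\delta^{-k})$ on every problem of $\mathcal P_m$.*

**Proof.** The integer $k$ is the largest one with $k\epsilon<m$. If $k\ge1$, the function equal to $1/k$ at $\epsilon$ and to $0$ elsewhere satisfies (P). By (9), $T(\epsilon,\delta)=O(\delta^{-k}\log^6(1/\delta))$, and each iteration uses $O(\log^8(1/\delta))$ evaluations. If $k=0$, the error decays faster than any power of $t$. The other upper bounds follow from Section 4.2 and (10).

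For the lower bounds, take all $\epsilon_i$ equal to $\epsilon$. A cost $o(\delta^{-k})$ implies $e_t(\epsilon)=o(t^{-1/k})$. If this holds on $J_1,\dots,J_k$, then $u(T)\to0$ in Proposition 3, so it fails on $J_0$. In the same way, an exponent below $m/\epsilon$ in $\mathcal A_{\rm diff}$ contradicts Proposition 5. When $k\ge1$, an exponent below 1 in $\mathcal A_\infty$ contradicts Proposition 4. ∎

A gain over the Gibbs exponent at one accuracy must be paid for at others.

**Corollary 11.** *If a memoryless search attains $\alpha$, and $\alpha(s)\ge s/m$ for all small $s$, then $\alpha(\epsilon)\le\epsilon/m$ for all $\epsilon<m$.*

**Proof.** Apply (P) to $\epsilon$ and $j$ copies of a small $s$, and let $js$ increase to $m-\epsilon$. ∎

The price of not knowing $\epsilon$ in advance is also explicit.

**Corollary 12.** *The least $\lambda$ for which a single memoryless search attains $\alpha(\epsilon)=1/(\lambda k(\epsilon))$ for all $\epsilon<m$ is*
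$$\lambda=1+\frac12+\frac16+\frac1{42}+\frac1{1806}+\dots=1.691\ldots$$

**Proof.** We have $k(\epsilon)=k$ exactly when $m/(k+1)\le\epsilon<m/k$. By (P), the least $\lambda$ is
$$\sup\Big\{\sum_i\frac1{k_i}:\ k_i\in\mathbb N_{\ge1},\ \sum_i\frac1{k_i+1}<1\Big\}.$$
This supremum is the constant of the harmonic bin-packing algorithm, which equals the stated series [19]. ∎

## 6 Scope of the results

**Other graphs.** For acceptance rules, Proposition 3(b) gives the exponent $k$ on every graph of diameter at least $k+1$, including large grids and hypercubes. For general memoryless searches, the lower bound is proved on paths.

**Easy landscapes.** The costs $J_1,\dots,J_k$ of Proposition 3(b) have $m^\star=0$. So an acceptance rule that converges whenever $m^\star\le m$ has cost exponent at least $k$ on some landscape with $m^\star=0$. The polylogarithmic cost stated for that case in [3, Corollary 2] cannot be obtained by such a rule.

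**The criterion.** Our results concern the current point at all large times, as in [3, 14, 16]. They do not apply to a method that stores and returns a second point. The requirement of all large times is also essential in parts 2 and 3 of Theorem 2: by Lemma 8, the error of Algorithm 1 at the times $2^n$ is at most $Ce^{-cn^2}$. For difference rules, Proposition 5 shows that even a known horizon does not help. The general question of how memory limits the probability of error goes back to Hellman and Cover [15].

**Constants.** The rates are asymptotic for a fixed problem. We have not optimized the powers of the logarithm or the dependence on $|E|$, and we make no claim about practical performance.

## References

1. D. Aldous and J. Fill. *Reversible Markov Chains and Random Walks on Graphs.* Monograph, 2002.
2. R. Azencott (ed.). *Simulated Annealing: Parallelization Techniques.* Wiley, 1992.
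3. C. Bouttier and I. Gavra. Convergence rate of a simulated annealing algorithm with noisy observations. *J. Mach. Learn. Res.* 20(4), 2019. Numbering follows arXiv:1703.00329 (2017).
4. O. Catoni. Rough large deviation estimates for simulated annealing: application to exponential schedules. *Ann. Probab.* 20, 1992.
5. O. Catoni. The energy transformation method for the Metropolis algorithm compared with simulated annealing. *Probab. Theory Related Fields* 110, 1998.
6. M. C. H. Choi. On the convergence of an improved discrete simulated annealing via landscape modification. arXiv:2011.09680.
7. G. Dueck. New optimization heuristics: the great deluge algorithm and the record-to-record travel. *J. Comput. Phys.* 104, 1993.
8. G. Dueck and T. Scheuer. Threshold accepting. *J. Comput. Phys.* 90, 1990.
9. S. Fekete and J. Schepers. New classes of fast lower bounds for bin packing problems. *Math. Program.* 91, 2001.
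10. T. Fink. *Inverse Protein Folding, Hierarchical Optimisation and Tie Knots.* PhD thesis, Cambridge, 1998.
11. A. Franz, K. H. Hoffmann and P. Salamon. Best possible strategy for finding ground states. *Phys. Rev. Lett.* 86, 2001.
12. S. Gelfand and S. Mitter. Simulated annealing with noisy or imprecise energy measurements. *J. Optim. Theory Appl.* 62, 1989.
13. W. Gutjahr and G. Pflug. Simulated annealing for noisy cost functions. *J. Global Optim.* 8, 1996.
14. B. Hajek. Cooling schedules for optimal annealing. *Math. Oper. Res.* 13, 1988.
15. M. Hellman and T. Cover. Learning with finite memory. *Ann. Math. Statist.* 41, 1970.
16. R. Holley and D. Stroock. Simulated annealing via Sobolev inequalities. *Comm. Math. Phys.* 115, 1988.
17. I. Kontoyiannis and S. Meyn. Fast PAC global optimization via restarted Langevin: exploration, exploitation, and degenerate cooling. arXiv:2609.06196.
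18. T. L. Lai and H. Robbins. Asymptotically efficient adaptive allocation rules. *Adv. Appl. Math.* 6, 1985.
19. C. C. Lee and D. T. Lee. A simple on-line bin-packing algorithm. *J. ACM* 32, 1985.
20. S. M. Shah. Making simulated annealing sample efficient for discrete stochastic optimization. arXiv:2009.06188.
21. A. Trouvé. Rough large deviation estimates for the optimal convergence speed exponent of generalized simulated annealing algorithms. *Ann. Inst. H. Poincaré Probab. Statist.* 32, 1996.
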